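# Defensive AI Design and Physician Liability

Claude

*Autonomous unpublished manuscript*

## Abstract

A physician's liability may depend on what an artificial intelligence (AI) tool told her. We ask what the tool's developer will then choose to tell her. There are two treatments. A single firm, paid a fixed fee per use, owns a trained model whose confidence can be arbitrarily high but is never total. It may release any degraded version of the model, the same for all cases. For every bounded, treatment-symmetric rule of liability for inappropriate treatment, we show that as the physician's net cost of consulting AI vanishes, the firm maximizes an index of legal protection in which clinical benefit does not appear. Consider rules that distinguish following the AI, overriding it, and acting without it, and that do not treat overriding correct advice as an excuse. If the three liabilities are equal, full disclosure is optimal and delivers the model's entire value in the limit. If they differ by any amount, use becomes universal while accuracy falls to that of a coin flip. Among piecewise continuous rules, only those that essentially ignore the AI's output can deliver the full value of every model for every patient population. We also solve the symmetric problem at positive cost and give a form of reliance liability under which full disclosure remains optimal.

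## 1. Introduction

The debate over liability for medical AI centers on whether the physician followed the tool. She might be liable for relying on a wrong recommendation, liable for disregarding a correct one, or protected when she does as the tool advises (Price et al. 2019, Dai and Singh 2025). Most analyses compare these rules for a given tool. Luan, Singh, and Dai (2026), hereafter LSD, observe that the tool also responds. Liability lowers physicians' demand, and a firm paid per use can win demand back by investing in accuracy.

The firm in LSD chooses one accuracy level for each patient group. An actual developer also decides what the tool displays. It can suppress a score, coarsen it, or decline to answer, at almost no cost. Because the display is evidence in a later lawsuit, these choices affect liability as well as care. We call degrading a tool for this reason *defensive design*.

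We keep LSD's physician and fee arrangement and enlarge their problem in two directions. The firm may release any degraded version of a trained model, and liability for an inappropriate treatment may be any bounded function of the probability the tool gave to the appropriate one. The model's confidence varies across cases and can be arbitrarily high, but is never total. We focus on the limit in which the physician's net cost of consulting AI vanishes. This describes a tool that is cheap relative to the clinical stakes, or one whose cost is offset by reimbursement.

We obtain three results in this limit. First, under every rule in the class, the firm maximizes a weighted harmonic mean of the legal protection that the tool gives to physicians who ignore it (Proposition 1). The last physicians to adopt a cheap tool are those already confident of their diagnosis. They expect to learn little, and care mainly about how the output will look if they are wrong.

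Second, this incentive can remove all of the tool's clinical value (Proposition 2). Take any rule with one liability for following the AI, one for overriding it, and one for acting without it, where overriding correct advice is no excuse. Unless the three are equal, accuracy tends to one half while use becomes universal. This covers reliance liability, override liability, and safe harbors, however small. Under a safe harbor for following the AI, treatment becomes strictly worse than it would be without AI.

Third, a finer schedule of damages cannot avoid the loss altogether. Every piecewise continuous rule that depends on the output, other than at finitely many scores, loses a positive share of the value of some model for some patient population (Proposition 4).

The effect can be large well before the limit. In a symmetric example in which a consultation costs one thousandth of the benefit of appropriate treatment, patients receive less than 18% of the model's value. We also show, for symmetric models and a small common consultation cost, that the equal-accuracy exemption in LSD's rule is met by degrading the advantaged group's tool, with no added investment. Defining reliance as departure from a previously recorded plan, by contrast, keeps full disclosure optimal.

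## 2. Literature

The closest work is LSD, from whom we take the treatment problem, the per-use fee, and the link from liability to design. Their tool is equally confident in every case, so it has no weak signals to suppress. Dai and Singh (2025) study how liability, including liability for disregarding AI, affects the use of a given tool. Kessler and McClellan (1996) document defensive medicine, and Shavell (1992) analyzes how liability affects the incentive to learn about risk. In our setting the defensive party is a supplier that bears no liability.

A second stream concerns the design of algorithmic advice. McLaughlin and Spiess (2022) show that when a recommendation shifts the decision maker's preferences, a designer who wants good decisions can gain by withholding it. Abstention below a confidence threshold goes back to Chow (1970). In both, withholding improves decisions. Our firm seeks volume and withholds information that would help patients.

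A third stream concerns quality and information provision. The idea that a monopolist designs for its marginal customer is due to Spence (1975). Hébert and Zhong (2022) show that an engagement-maximizing provider can leave a rationally inattentive user with no surplus. We represent designs following Blackwell (1953) and Gentzkow and Kamenica (2016). To our knowledge, the limiting design objective, the collapse of accuracy, and the impossibility result are new.

## 3. Model

A physician chooses between treatments $T_1$ and $T_2$. Exactly one is appropriate. It yields a benefit $b>0$, and the other yields zero. Before consulting AI, she assigns probability $\alpha$ to $T_1$ being appropriate. Across cases, $\alpha$ has a density $g$ that is continuous and positive on $[0,1]$. Write $g_0=g(0)$ and $g_1=g(1)$.

A consultation has net cost $\varepsilon z$ to the physician, where $\varepsilon>0$. She observes $z$, which is positive, has mean one, and is independent of the other features of the case. In LSD, $g\equiv1$, $z\equiv1$, and $\varepsilon=c-\theta r$, the patient's cost less the weighted reimbursement.

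The firm owns a trained model, summarized by its *score* $P$. This is the probability that $T_1$ is appropriate, given the model's data and an even prior. Under that prior, $P$ has a distribution $F$ with mean $1/2$. Its density relative to $F$ is thus $2p$ when $T_1$ is appropriate and $2(1-p)$ otherwise. Given the appropriate treatment, $P$ is independent of $\alpha$. We maintain the following assumption, which holds, for example, when the model observes a normal signal whose mean depends on the appropriate treatment.

**Assumption 1.** *$F$ has no mass at $0$ or $1$, and both points belong to its support.*

A *design* is a possibly random map from $P$ to an output. We identify it with the distribution $\mu$ of the output's score $p=\mathbb E[P\mid\text{output}]$. By Blackwell's (1953) theorem, $\mu$ is a design if and only if
$$\mathbb E_\mu\,\psi(p)\le \mathbb E_F\,\psi(P)\quad\text{for every continuous convex }\psi\text{ on }[0,1].\tag{1}$$
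Full disclosure is $\mu=F$. An output *recommends* $T_1$ if $p>1/2$, recommends $T_2$ if $p<1/2$, and *abstains* if $p=1/2$. Its confidence is $\rho=\max\{p,1-p\}$, and we write $R=\max\{P,1-P\}$. The design's *accuracy* is $A(\mu)=\mathbb E_\mu\rho$. LSD's binary tool with accuracy $\rho$ puts equal mass on $\rho$ and $1-\rho$.

A *liability rule* is a bounded Borel function $L:(0,1)\to[0,\infty)$, measured in the physician's utility. If her treatment is inappropriate and the output gave probability $u$ to the appropriate one, she bears $L(u)$. If she errs without consulting, she bears $\ell_{\rm n}:=L(1/2)$, as she would after an uninformative output. Courts therefore read an output by its statistical meaning, and the firm cannot escape the rule by relabeling.

A *recommendation rule* has $L(u)=\ell_{\rm f}$ for $u<1/2$, when the physician followed wrong advice, and $L(u)=\ell_{\rm o}$ for $u>1/2$, when she overrode correct advice. Table 1 gives examples.

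**Table 1. Recommendation rules**

| Rule | $\ell_{\rm f}$ | $\ell_{\rm n}$ | $\ell_{\rm o}$ |
|---|---|---|---|
| Reliance liability (LSD's rule for a disparate tool) | $\ell$ | $0$ | $0$ |
| Override liability | $0$ | $0$ | $\ell$ |
| Safe harbor for following AI | $0$ | $\ell$ | $\ell$ |
| Liability that ignores AI | $\ell$ | $\ell$ | $\ell$ |

The firm first chooses one design, at no cost. The physician observes the design, decides in each case whether to consult, and then selects a treatment. She maximizes expected treatment benefit less liability and consultation cost, and consults when indifferent.

The firm earns a fixed fee per use, so it minimizes the share $M_\varepsilon(\mu)$ of cases in which AI is not consulted. When $L$ is discontinuous, the minimum need not be attained. We therefore call a family of designs $(\mu_\varepsilon)$ *asymptotically optimal* if
$$M_\varepsilon(\mu_\varepsilon)\le\inf_\mu M_\varepsilon(\mu)+o(\varepsilon)\quad\text{as }\varepsilon\to0 .$$
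Such families always exist, and they include every family of exactly optimal designs.

## 4. Analysis

We first derive the physician's demand for a given design and then turn to the firm.

### 4.1. Downstream Physician Decisions

Let $k(u)=2u\,(b+L(u))$. Per unit of $\mu$-mass at score $p$, choosing $T_2$ costs the physician $\alpha k(p)$, and choosing $T_1$ costs $(1-\alpha)k(1-p)$. Her gain from consulting is
$$\Delta(\alpha,\mu)=(b+\ell_{\rm n})\min\{\alpha,1-\alpha\}-\mathbb E_\mu\min\{\alpha k(p),(1-\alpha)k(1-p)\},\tag{2}$$
and $M_\varepsilon(\mu)=\Pr(\Delta(\alpha,\mu)<\varepsilon z)$.

Because $\alpha p-(1-\alpha)(1-p)=\alpha+p-1$, the patient is better served by $T_1$ exactly when $\alpha+p>1$. The clinical value of a consultation is therefore
$$v(\alpha,\mu)=\begin{cases}2b\,\mathbb E_\mu(\alpha+p-1)^+,&\alpha\le1/2,\\ 2b\,\mathbb E_\mu(1-\alpha-p)^+,&\alpha\ge1/2.\end{cases}$$
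Liability may lead the physician to choose the clinically worse treatment. The resulting loss is
$$d(\alpha,\mu)=2b\,\mathbb E_\mu\big[\,|\alpha+p-1|\,\mathbf 1\{\text{she chooses the worse treatment}\}\big].$$
The *health gain* from AI, before deducting any cost of use, is
$$W_\varepsilon(\mu)=\mathbb E\big[\mathbf 1\{\Delta(\alpha,\mu)\ge\varepsilon z\}\,(v(\alpha,\mu)-d(\alpha,\mu))\big].$$
The model's *full value* is $\overline W=\mathbb E\,v(\alpha,F)>0$. From (1) and the identity $2\,\mathbb E_\mu(p-1/2)^+=A(\mu)-1/2$,
$$W_\varepsilon(\mu)\le\mathbb E\,v(\alpha,\mu)\le\min\{\overline W,\ b\,(A(\mu)-1/2)\}.\tag{3}$$

Now consider a physician who will choose $T_2$ whatever the tool says. Conditional on her being wrong, having consulted lowers her expected liability by $s_0$. The corresponding amount for a physician committed to $T_1$ is $s_1$, where
$$s_0(\mu)=\ell_{\rm n}-2\,\mathbb E_\mu[pL(p)],\qquad s_1(\mu)=\ell_{\rm n}-2\,\mathbb E_\mu[(1-p)L(1-p)].$$
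We call $s_0$ and $s_1$ the design's *shelters*. They may be negative.

**Lemma 1.** *There is a nondecreasing function $\eta$, with $\eta(a)\to0$ as $a\to0$, such that for every design $\mu$ and every $a\in(0,1/2]$,*
$$s_0(\mu)\le\frac{\Delta(a,\mu)}a\le s_0(\mu)+\eta(a),\qquad s_1(\mu)\le\frac{\Delta(1-a,\mu)}a\le s_1(\mu)+\eta(a).$$

A physician who is wrong with small probability $a$ has a legal stake of order $a$. Her clinical stake is of smaller order, because the tool must also produce evidence strong enough to change her mind. The bound is uniform over designs, so it applies to the design the firm chooses.

### 4.2. Upstream AI Model Design

Define the *shelter index*
$$\Phi(s_0,s_1)=\begin{cases}\dfrac{g_0+g_1}{g_0/s_0+g_1/s_1},&s_0>0\text{ and }s_1>0,\\[2mm] \min\{s_0,s_1\},&\text{otherwise.}\end{cases}$$
Write $\Phi(\mu)=\Phi(s_0(\mu),s_1(\mu))$ and $\Phi^*=\sup_\mu\Phi(\mu)$. A tool that always abstains has zero shelters, so $\Phi^*\ge0$.

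**Proposition 1.** *For every liability rule and every asymptotically optimal family,*
$$M_\varepsilon(\mu_\varepsilon)\to0\qquad\text{and}\qquad\Phi(\mu_\varepsilon)\to\Phi^*.$$

*(a) If $\Phi^*>0$, then $M_\varepsilon(\mu_\varepsilon)/\varepsilon\to(g_0+g_1)/\Phi^*$.*

*(b) If $\Phi^*=0$, then $\Phi(\mu_\varepsilon)\to0$ for every family with $M_\varepsilon(\mu_\varepsilon)\to0$, whether or not it is asymptotically optimal.*

When consultation is cheap, a small amount of information keeps uncertain physicians as customers. The remaining revenue comes from confident physicians, whose demand depends on shelter. The index accordingly involves neither the benefit $b$ nor the density of uncertain cases. Multiplying $L$ by a positive constant only rescales $\Phi$, so weak and strong enforcement lead to the same limiting design problem.

## 5. Managerial and Policy Insights

We now apply Proposition 1, first to recommendation rules and then to general schedules. It helps to define the *exposure* $e(\rho)=\rho L(\rho)+(1-\rho)L(1-\rho)$, which satisfies
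$$\tfrac12\big(s_0(\mu)+s_1(\mu)\big)=\ell_{\rm n}-\mathbb E_\mu\,e(\rho).\tag{4}$$

### 5.1. Collapse of Clinical Value

We consider rules with $\ell_{\rm o}\ge\ell_{\rm n}$. Under such a rule, a physician who errs despite correct advice is treated no more leniently than one who errs unaided. Every rule in Table 1 qualifies.

**Proposition 2.** *Consider a recommendation rule with $\ell_{\rm o}\ge\ell_{\rm n}$.*

*(a) If $\ell_{\rm f}=\ell_{\rm n}=\ell_{\rm o}$, full disclosure is optimal at every $\varepsilon$, and $W_\varepsilon(F)\to\overline W$. If $z$ has support $[0,\infty)$, no other design is optimal.*

*(b) Otherwise, every asymptotically optimal family satisfies*
$$M_\varepsilon(\mu_\varepsilon)\to0,\qquad A(\mu_\varepsilon)\to\tfrac12,\qquad\limsup_{\varepsilon\to0}W_\varepsilon(\mu_\varepsilon)\le0 .$$

*(c) If $\ell_{\rm f}+\ell_{\rm o}<2\ell_{\rm n}$, the last inequality is strict.*

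The collapse takes two forms. Under reliance liability, a recommendation that agrees with a confident physician turns her own mistake into reliance on AI. Under override liability, one that disagrees becomes evidence against her. In both cases the firm gains her business by saying less.

Under a safe harbor, she wants the tool to be wrong whenever she is wrong. An accurate tool seldom is, so the firm supplies nearly random recommendations. Uncertain physicians then follow them to obtain protection, which explains the harm in part (c).

The strength of the incentive differs across rules. Under reliance or override liability, full disclosure has negative shelters. By Lemma 1, it then forfeits a share of the market that does not vanish with $\varepsilon$. Under the safe harbor in Table 1, the revenue at stake is only of order $\varepsilon$, so motives outside our model could more easily offset it.

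The condition $\ell_{\rm o}\ge\ell_{\rm n}$ cannot simply be dropped. Let $g_0=g_1$, let $F$ be symmetric and atomless, and let $\ell_{\rm o}<\min\{\ell_{\rm n},\ell_{\rm f}\}$. By (4), designs whose accuracy tends to $1/2$ have a limiting index of at most $(\ell_{\rm n}-(\ell_{\rm f}+\ell_{\rm o})/2)^+$. Disclosing $P$ exactly when $e(R)<\ell_{\rm n}$ gives the larger value $\mathbb E(\ell_{\rm n}-e(R))^+$. Information survives here because the law is most lenient with a physician who overrode correct advice.

### 5.2. Accuracy Set by Law

Damages could instead vary with the tool's confidence. The next result gives conditions under which the schedule alone determines the deployed tool.

**Proposition 3.** *Suppose $g_0=g_1$. Let $\rho^\circ$ minimize $e$ on $[1/2,1)$, with $e$ bounded away from $e(\rho^\circ)$ on every compact subset of $[1/2,1)\setminus\{\rho^\circ\}$. Suppose the binary tool with accuracy $\rho^\circ$ satisfies (1). Then every asymptotically optimal family converges weakly to that tool.*

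LSD's binary tool thus arises endogenously, and further improvement of the trained model has no effect on the limiting design. For example, a safe harbor confined to recommendations with confidence at least $0.8$ has $e(\rho)=\ell$ below $0.8$ and $e(\rho)=\ell\rho$ from $0.8$ on. Any model capable of supporting a binary tool with 80% accuracy is reduced to that tool. The minimum standard becomes a ceiling.

Damages proportional to the strength of the ignored warning, $L(u)=\ell u$, give $\rho^\circ=1/2$. Collapse therefore does not require a discontinuous rule.

### 5.3. Rules That Preserve the Value of AI

A regulator may want one rule that works across tools and specialties. By Proposition 2(a), a constant rule does so under full disclosure. The next result shows that the rule must be essentially constant.

**Proposition 4.** *Suppose $L$ has finitely many discontinuities and is not constant on its points of continuity. Then there are a model $F$ satisfying Assumption 1 and a continuous positive density $g$ such that every asymptotically optimal family has*
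$$\limsup_{\varepsilon\to0}W_\varepsilon(\mu_\varepsilon)<\overline W .$$

Two requirements conflict. To leave treatment undistorted, the rule must penalize the two possible errors equally after each output, so $L(u)=L(1-u)$. To leave design undistorted, it must never raise liability when the tool points more strongly to the truth, so $L$ must be nonincreasing. Only a constant meets both.

## 6. Extensions

We first solve the firm's problem at a fixed consultation cost. We then add LSD's two patient groups and their equal-accuracy exemption. Last, we consider another definition of reliance.

### 6.1. Positive Consultation Cost

Suppose that $z\equiv1$ and that the firm is restricted to designs symmetric about $1/2$, both as in LSD. Let $F$ be symmetric and atomless. For a recommendation rule, define
$$\sigma=\Big(\ell_{\rm n}-\frac{\ell_{\rm f}+\ell_{\rm o}}2\Big)^+,\qquad \tau(m)=1-(1-m)\,\frac{b+\ell_{\rm n}-\sigma}{b+\ell_{\rm f}} .$$

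**Proposition 5.** *In this setting, consider a nonconstant recommendation rule with $\ell_{\rm o}\ge\ell_{\rm n}$. Suppose $\hat m\in(1/2,1)$ solves*
$$(1-\hat m)\,\sigma+(b+\ell_{\rm f})\,\mathbb E\big(R-\tau(\hat m)\big)^+=\varepsilon\tag{5}$$
*and $\hat\rho:=\tau(\hat m)>1/2$, as holds for all small $\varepsilon$.*

*(a) The supremum of the share of cases using AI is $\Pr(\max\{\alpha,1-\alpha\}\le\hat m)$. If $\sigma=0$, the firm attains it by disclosing $P$ when $R\ge\hat\rho$ and abstaining otherwise. If $\sigma>0$, the firm approaches it by replacing those abstentions with nearly uninformative recommendations.*

*(b) Every weak limit of a revenue-maximizing sequence of designs has $p=1/2$ with probability $\Pr(R<\hat\rho)$. Its clinical value $v$ is at most that of disclosing $P$ only when $R\ge\hat\rho$.*

For an illustration, let $P$ and $\alpha$ be uniform. By (5), the informative share of outputs is $q=2(1-\hat\rho)\le2\sqrt{\varepsilon/b}$. Integrating $v$ shows that patients receive at most a fraction $1-(1-q)^3$ of the full value. At $\varepsilon=b/1000$, this fraction is below 18% for every rule covered by the proposition. Full disclosure without liability delivers more than 99%.

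Under reliance liability with $\ell=b$, abstention raises use in this example from under 25% of cases to about 91%. The recommendations that remain are more than 98% accurate. An audit of adoption and of accuracy on answered cases would therefore report success.

If the firm also sets a price that the physician takes into account, Proposition 5 applies at the resulting net cost whenever its conditions hold. That cost need not be small, so we do not claim a total collapse in that case.

### 6.2. Equal-Accuracy Exemption

In LSD, reliance liability applies to a disadvantaged group $y$ only if the tool is more accurate for an advantaged group $x$. Let the groups have symmetric atomless models with $A(F_x)>A(F_y)$, and let $z\equiv1$. The firm chooses any pair of designs $(\mu_x,\mu_y)$. Type-$x$ cases carry no liability. Type-$y$ cases carry reliance liability $\ell$ if $A(\mu_x)>A(\mu_y)$, and none otherwise.

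**Proposition 6.** *There is an $\bar\varepsilon>0$ such that, for all $\varepsilon<\bar\varepsilon$ and all $\ell>0$, the firm's maximal revenue equals its maximal revenue without liability. Every optimal pair satisfies $A(\mu_x)\le A(\mu_y)\le A(F_y)$.*

The firm reaches parity by discarding type-$x$ information that its marginal customers do not value. If it first chooses among finitely many pairs of such models, at arbitrary development costs, then for small $\varepsilon$ liability leaves that choice unchanged. The investment response in LSD can thus disappear once the tool is able to abstain.

### 6.3. Liability for Changing a Recorded Plan

Reliance liability treats agreement with the tool as reliance on it. Suppose instead that the physician records a planned treatment before consulting. She bears $\ell$ only if she then departs from the plan and the treatment is inappropriate. She may record either plan.

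**Proposition 7.** *Under this rule, full disclosure is optimal at every $\varepsilon$. Moreover, $M_\varepsilon(F)\to0$ and*
$$\liminf_{\varepsilon\to0}W_\varepsilon(F)\ge\overline W-\frac{\ell^2}{4b}\max g .$$

The rule still charges the physician for harmful changes made after consulting AI. It does so without referring to the output, so more information never hurts her. The limiting loss is at most quadratic in $\ell$, whereas under reliance liability it is total for every $\ell>0$.

## 7. Concluding Remarks

When liability depends on an AI tool's output, the firm sells legal protection together with clinical information. With a fixed per-use fee and a vanishing consultation cost, protection determines the design. Reliance liability, override liability, and safe harbors pull physicians in different directions, yet each leads the firm to discard the model's information. Evaluations of such rules should therefore examine what a tool withholds as well as how often its answers are right.

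Our conclusions rest on two treatments, a single firm, a fixed fee, and one design for all cases in a group. Competition, payment for outcomes, or letting physicians choose among versions of a tool could weaken the incentive we identify. How far they do so remains open.

## Appendix

Let $\bar L=\sup L$ and $K=2(b+\bar L)/b$. We use three facts.

First, designs are uniformly unlikely to be nearly conclusive. For $h>0$, we have $\mathbf 1\{p<h\}\le(2-p/h)^+\le2\cdot\mathbf 1\{p<2h\}$, and the middle function is convex. Applying (1) to it and to its reflection gives, for every design,
$$\mu(\min\{p,1-p\}<h)\le T(h):=2\Pr(P<2h)+2\Pr(1-P<2h).\tag{A1}$$
By Assumption 1, $T(h)\to0$ as $h\to0$.

Second, $\Phi$ is continuous, and for $\delta\ge0$,
$$\min\{s_0,s_1\}\le\Phi(s_0,s_1)\le\frac{g_0s_0+g_1s_1}{g_0+g_1},\qquad\Phi(s_0+\delta,s_1+\delta)\ge\Phi(s_0,s_1)+\delta.\tag{A2}$$
The first two bounds are standard for means. For the third, the derivative of $\Phi$ in the direction $(1,1)$ is $1$ where $\min\{s_0,s_1\}<0$. In the positive quadrant it is $(\sum g_i)(\sum g_i/s_i^2)/(\sum g_i/s_i)^2$, which is at least $1$ by the Cauchy–Schwarz inequality.

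Third, $v(\cdot,\mu)$ is continuous and is at most $v(\cdot,F)$, by (1). Together with the mean $1/2$, it determines $\mathbb E_\mu(p-t)^+$ for all $t$, and hence determines $\mu$.

**Proof of Lemma 1.** Because $\mathbb E_\mu p=1/2$, we have $\mathbb E_\mu k(p)=b+2\,\mathbb E_\mu[pL(p)]$. For $a\le1/2$, equation (2) becomes
$$\Delta(a,\mu)=a\,s_0(\mu)+\mathbb E_\mu\big(a\,k(p)-(1-a)\,k(1-p)\big)^+ .$$
We have $a\,k(p)\le2a(b+\bar L)$ and $(1-a)k(1-p)\ge b(1-p)$. The positive part is therefore at most $2a(b+\bar L)$, and it vanishes unless $1-p<Ka$. By (A1), the first claim holds with $\eta(a)=2(b+\bar L)\,T(Ka)$. Exchanging $p$ and $1-p$ gives the second. *Q.E.D.*

**Proof of Proposition 1.** *Step 1: $\inf_\mu M_\varepsilon(\mu)\to0$.* Fix $h\in(0,1/2)$. By Assumption 1, the events $\{P<h\}$ and $\{P>1-h\}$ have positive probability. Choose $t_0,t_1\in(0,1)$ with
$$t_0\,\mathbb E[(1/2-P)\mathbf 1\{P<h\}]=t_1\,\mathbb E[(P-1/2)\mathbf 1\{P>1-h\}].$$
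Disclose $P$ with probability $t_0$ on the first event and $t_1$ on the second, and pool everything else. The pooled output has score $1/2$. Let $q>0$ be the probability of disclosure.

At a disclosed score, the minimum inside the expectation in (2) is at most $2h(b+\bar L)=bKh$. Hence $\Delta(\alpha,\mu)\ge qb\,(\min\{\alpha,1-\alpha\}-Kh)$, and
$$\limsup_{\varepsilon\to0}M_\varepsilon(\mu)\le\Pr(\min\{\alpha,1-\alpha\}\le Kh).$$
Letting $h\to0$ proves the claim. In particular, $M_\varepsilon(\mu_\varepsilon)\to0$ for every asymptotically optimal family.

*Step 2: if $M_\varepsilon(\mu_\varepsilon)\to0$, then $\liminf s_i(\mu_\varepsilon)\ge0$ for $i=0,1$.* Fix $a<1/2$. Once $M_\varepsilon(\mu_\varepsilon)<\Pr(\alpha\le a)$, the physician consults at some $\alpha\in(0,a]$, where $\Delta$ must be positive. Lemma 1 gives $s_0(\mu_\varepsilon)>-\eta(a)$. Let $a\to0$, and argue likewise for $s_1$. By (A2), $\liminf\Phi(\mu_\varepsilon)\ge0$. This proves the proposition when $\Phi^*=0$, including part (b).

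*Step 3: $\Phi^*>0$.* As $t\to0$, $\Pr(\alpha<t)/t\to g_0$, and this ratio never exceeds $\max g$. Because $\mathbb Ez=1$, dominated convergence gives, for all $a,s>0$,
$$\varepsilon^{-1}\Pr\big(\alpha<\min\{a,\varepsilon z/s\}\big)\to g_0/s.\tag{A3}$$
The same holds for $1-\alpha$ with $g_1$.

Fix a design $\mu$ with positive shelters. By the lower bounds in Lemma 1, nonuse requires $\alpha<\varepsilon z/s_0(\mu)$ or $1-\alpha<\varepsilon z/s_1(\mu)$. Thus (A3) gives $\limsup M_\varepsilon(\mu)/\varepsilon\le(g_0+g_1)/\Phi(\mu)$. Asymptotic optimality then implies
$$\limsup M_\varepsilon(\mu_\varepsilon)/\varepsilon\le(g_0+g_1)/\Phi^*.\tag{A4}$$

Shelters are bounded. Take any subsequence along which they converge, say to $(\bar s_0,\bar s_1)$. Both limits are nonnegative by Step 2. Fix $\delta>0$ and choose $a<1/2$ with $\eta(a)<\delta/2$. Far along the subsequence, Lemma 1 gives $\Delta(\alpha,\mu_\varepsilon)\le\alpha(\bar s_0+\delta)$ for $\alpha\le a$, with the analogous bound for $\alpha\ge1-a$. By (A3),
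$$\liminf\frac{M_\varepsilon(\mu_\varepsilon)}{\varepsilon}\ge\frac{g_0}{\bar s_0+\delta}+\frac{g_1}{\bar s_1+\delta}=\frac{g_0+g_1}{\Phi(\bar s_0+\delta,\bar s_1+\delta)} .$$
Comparing with (A4) and letting $\delta\to0$ yields $\Phi(\bar s_0,\bar s_1)\ge\Phi^*$. The reverse inequality holds by continuity, so the upper and lower bounds on $M_\varepsilon(\mu_\varepsilon)/\varepsilon$ coincide. Because the subsequence was arbitrary, $\Phi(\mu_\varepsilon)\to\Phi^*$ and part (a) follows. *Q.E.D.*

**Proof of Proposition 2.** (a) Under a constant rule, $d=0$ and $\Delta(\alpha,\mu)=(1+\ell_{\rm n}/b)\,v(\alpha,\mu)$. Full disclosure maximizes this at every $\alpha$. By Assumption 1, $v(\alpha,F)>0$ on $(0,1)$, so $W_\varepsilon(F)\to\overline W$. If $\mu\ne F$, then $0\le\Delta(\alpha,\mu)<\Delta(\alpha,F)$ on an interval of priors. When $z$ has full support, it follows that $M_\varepsilon(\mu)>M_\varepsilon(F)$.

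(b) By Proposition 1 and (3), it suffices to show $A(\mu_\varepsilon)\to1/2$.

Suppose first that $\ell_{\rm o}>\ell_{\rm f}$. The positive and negative parts of $p-1/2$ each have mean $(A(\mu)-1/2)/2$. Writing $2p=1+2(p-1/2)$ gives
$$s_0(\mu)=\ell_{\rm n}-\mathbb E_\mu L(p)-(\ell_{\rm o}-\ell_{\rm f})(A(\mu)-1/2).$$
The same formula holds for $s_1$ with $L(1-p)$ in place of $L(p)$.

Replace each score $p$ by $1/2+(p-1/2)/2$. The result satisfies (1) by Jensen's inequality. It leaves every recommendation unchanged and halves $A(\mu)-1/2$, so both shelters rise by $(\ell_{\rm o}-\ell_{\rm f})(A(\mu)-1/2)/2$. By (A2),
$$\tfrac12(\ell_{\rm o}-\ell_{\rm f})(A(\mu_\varepsilon)-1/2)\le\Phi^*-\Phi(\mu_\varepsilon)\to0 .$$

Suppose next that $\ell_{\rm f}\ge\ell_{\rm o}$. Then $L\ge\ell_{\rm n}$ everywhere, and $\ell_{\rm f}>\ell_{\rm n}$ because the rule is not constant. By (4),
$$\tfrac12(s_0+s_1)\le-(\ell_{\rm f}-\ell_{\rm n})\,\mathbb E_\mu[(1-\rho)\mathbf 1\{\rho>1/2\}].$$
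By Step 2 of the preceding proof, this expectation tends to zero along $\mu_\varepsilon$. For every $h>0$, (A1) gives
$$\mu_\varepsilon(\rho>1/2)\le T(h)+h^{-1}\,\mathbb E_{\mu_\varepsilon}[(1-\rho)\mathbf 1\{\rho>1/2\}].$$
Letting $\varepsilon\to0$ and then $h\to0$ shows $\mu_\varepsilon(\rho>1/2)\to0$. Hence $A(\mu_\varepsilon)\to1/2$.

(c) The hypotheses imply $\ell_{\rm f}<\ell_{\rm o}$. A binary tool with accuracy close enough to $1/2$ satisfies (1), because $\mathbb E(P-1/2)^+>0$. Both its shelters are close to $\ell_{\rm n}-(\ell_{\rm f}+\ell_{\rm o})/2>0$, so $\Phi^*>0$. Since $s_i(\mu)\le2\bar L\,\mu(p\ne1/2)$, Proposition 1 and (A2) give $\liminf\mu_\varepsilon(p\ne1/2)>0$.

Choose $h>0$ with $(1/2+3h)(b+\ell_{\rm f})<(1/2-3h)(b+\ell_{\rm o})$, and let $q_\varepsilon=\mu_\varepsilon(0<|p-1/2|<h)$. By part (b), $\liminf q_\varepsilon>0$. If $p\in(1/2,1/2+h)$ and $\alpha\in(1/2-3h,1/2-2h)$, the physician chooses $T_1$, although $\alpha+p-1<-h$. The reflected statement holds for $p\in(1/2-h,1/2)$. Therefore
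$$W_\varepsilon(\mu_\varepsilon)\le b\,(A(\mu_\varepsilon)-1/2)-2bh\,q_\varepsilon\,\big(h\min g-M_\varepsilon(\mu_\varepsilon)\big),$$
and the right side has a negative limit superior. *Q.E.D.*

**Proof of Proposition 3.** By (A2) and (4),
$$\Phi(\mu)\le\ell_{\rm n}-\mathbb E_\mu e(\rho)\le\ell_{\rm n}-e(\rho^\circ).$$
The binary tool with accuracy $\rho^\circ$ has both shelters equal to the last expression, which is therefore $\Phi^*$. By Proposition 1, $\mathbb E_{\mu_\varepsilon}e(\rho)\to e(\rho^\circ)$. The probability that $\rho$ lies in any given compact subset of $[1/2,1)\setminus\{\rho^\circ\}$ thus tends to zero. By (A1), the probability that $\rho$ is near $1$ is uniformly small. Hence $\rho\to\rho^\circ$ in probability. Every weak limit of $\mu_\varepsilon$ is then supported on $\{\rho^\circ,1-\rho^\circ\}$ and has mean $1/2$, so it is the binary tool. *Q.E.D.*

**Proof of Proposition 4.** Let $\mathcal C$ be the set of $u$ such that $L$ is continuous at both $u$ and $1-u$. It omits finitely many points of $(0,1)$, and $L$ is not constant on it. We will choose $F$ with $F(\mathcal C)=1$.

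For any such $F$, suppose $W_\varepsilon(\mu_\varepsilon)\to\overline W$ along a subsequence. Any weak limit $\mu$ of that subsequence satisfies $v(\cdot,\mu)\le v(\cdot,F)$ and, by (3), $\mathbb E\,v(\alpha,\mu)=\overline W$. Since $g>0$, this forces $\mu=F$. The integrands defining the shelters are bounded and continuous $F$-almost everywhere. By Proposition 1, along the subsequence,
$$\mu_\varepsilon\to F\ \text{weakly},\qquad\text{and}\qquad\Phi(F)=\Phi^*.\tag{A5}$$
In each case below we choose $F$ and $g$ for which the supposition is contradictory.

*Case 1: $L(u)\ne L(1-u)$ for some $u\in\mathcal C$.* Let $F$ and $g$ be uniform. At score $p$, the physician prefers $T_1$ when $\alpha>k(1-p)/(k(p)+k(1-p))$. At $p=u$, this cutoff is continuous and differs from the clinical cutoff $1-p$. So there are open intervals $I$ and $J\ni u$, and a number $h>0$, such that on $I\times J$ she chooses the worse treatment and $|\alpha+p-1|\ge h$. Thus
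$$W_\varepsilon(\mu_\varepsilon)\le\overline W-2bh\,\mu_\varepsilon(J)\big(\Pr(\alpha\in I)-M_\varepsilon(\mu_\varepsilon)\big).$$
By (A5), $\liminf\mu_\varepsilon(J)\ge F(J)>0$. This contradicts $W_\varepsilon(\mu_\varepsilon)\to\overline W$.

*Case 2: $L(u)=L(1-u)$ on $\mathcal C$.* Choose $u_0\in\mathcal C$ with $L(u_0)\ne\ell_{\rm n}$. Because $L$ is symmetric and nonconstant on $\mathcal C$, there are also $u_2<u_3$ in $\mathcal C$ with $L(u_2)<L(u_3)$. For $u_1\in\mathcal C$ below $u_2$, write $u_2=\lambda u_3+(1-\lambda)u_1$. As $u_1\to0$, $\lambda u_3\to u_2$. We can therefore fix $u_1$ with
$$\lambda u_3L(u_3)+(1-\lambda)u_1L(u_1)>u_2L(u_2).\tag{A6}$$
Let $F$ be a symmetric mixture of the uniform distribution and atoms at $u_0,u_1,u_3$ and their reflections. Put enough mass on $\{u_0,1-u_0\}$ that both shelters have the sign of $\ell_{\rm n}-L(u_0)$.

If that sign is negative, then $\Phi(F)<0\le\Phi^*$ for any $g$, contradicting (A5). If it is positive, pool a small mass from $u_3$ and $u_1$, in proportions $\lambda$ and $1-\lambda$, into an output with score $u_2$. The resulting design $\mu$ has $s_1(\mu)>0$ and, by (A6), $s_0(\mu)>s_0(F)$. For positive shelters, $\Phi\to s_0$ as $g_1/g_0\to0$. Choosing $g$ with $g_1/g_0$ small gives $\Phi(\mu)>\Phi(F)$, again contradicting (A5). *Q.E.D.*

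**Proof of Proposition 5.** Let $m=\max\{\alpha,1-\alpha\}<1$. Under a symmetric design, $\Delta$ depends on $\alpha$ only through $m$. Conditional on abstention, the gain from consulting is zero. Conditional on confidence $\rho\in(1/2,1)$, the physician can follow the tool, keep her unaided choice, or oppose the tool. The respective gains are
$$(1-m)\sigma+(b+\ell_{\rm f})(\rho-\tau(m)),\qquad(1-m)(\ell_{\rm n}-e(\rho)),\qquad(1-m)(b+\ell_{\rm n})-\rho(b+\ell_{\rm o}).$$
Her fourth option, always reversing her unaided choice, is no better than keeping it.

The third gain is negative because $\ell_{\rm o}\ge\ell_{\rm n}$. The second is strictly below $(1-m)\sigma$, since $e(\rho)>(\ell_{\rm f}+\ell_{\rm o})/2$ if $\ell_{\rm o}>\ell_{\rm f}$, and $e(\rho)>\ell_{\rm n}$ otherwise. Because $(\rho-t)^+$ is convex in $p$, (1) gives
$$\Delta\le(1-m)\sigma+(b+\ell_{\rm f})\,\mathbb E_\mu(\rho-\tau(m))^+\le(1-m)\sigma+(b+\ell_{\rm f})\,\mathbb E(R-\tau(m))^+.\tag{A7}$$
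The right side is continuous and strictly decreasing in $m$, and is zero at $m=1$. So (5) has a solution with the stated properties for small $\varepsilon$, and no design is consulted when $m>\hat m$.

(a) Disclose $P$ when $R\ge\hat\rho$. When $R<\hat\rho$, abstain if $\sigma=0$, and contract the score to $1/2+t(P-1/2)$, with $t\in(0,1)$, if $\sigma>0$. By the symmetry of $F$, both are designs. A physician who follows the disclosed scores and otherwise keeps her choice gains
$$(1-m)\sigma+(b+\ell_{\rm f})\,\mathbb E\big[(R-\tau(m))\mathbf 1\{R\ge\hat\rho\}\big].$$
This is exact when $\sigma=0$ and holds up to $O(t)$ when $\sigma>0$. The expression is strictly decreasing in $m$ and equals $\varepsilon$ at $\hat m$. Letting $t\to0$ proves part (a).

(b) Let $\mu_j$ be a revenue-maximizing sequence with weak limit $\mu$. By part (a), there are $m_j\to\hat m$ at which $\mu_j$ is consulted. The gain (2) is Lipschitz in $\alpha$, uniformly over designs, so both inequalities in (A7) become tight at $\hat m$.

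The pointwise gap behind the first inequality is continuous and positive for $\rho\in(1/2,\hat\rho)$. Hence $\mu(1/2<\rho<\hat\rho)=0$. Tightness of the second means that the convex function $t\mapsto\mathbb E_\mu(\rho-t)^+$ touches its upper bound $\mathbb E(R-t)^+$ at $\hat\rho$. The upper bound is differentiable because $F$ is atomless, so the slopes agree there. This gives $\mu(\rho\ge\hat\rho)=\Pr(R\ge\hat\rho)$, and the remaining mass is at $p=1/2$.

It follows that $\mathbb E_\mu(\rho-m)^+\le\mathbb E[(R-m)^+\mathbf 1\{R\ge\hat\rho\}]$ for all $m\ge1/2$, with equality for $m\le\hat\rho$. For a symmetric design, $v=b\,\mathbb E_\mu(\rho-m)^+$, which proves the last claim. *Q.E.D.*

**Proof of Proposition 6.** Without liability, full disclosure is optimal in each group $t\in\{x,y\}$. For small $\varepsilon$, it is consulted exactly when $\max\{\alpha,1-\alpha\}\le m_t$, where $m_t>1/2$ solves $b\,\mathbb E(R_t-m_t)^+=\varepsilon$. Reliance liability can only lower (2), so this revenue is an upper bound for every $\ell$.

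Let $\mu_x$ abstain when $R_x<m_x$ and disclose otherwise. The value $v$ is unchanged at $m_x$ and is nonincreasing in $\max\{\alpha,1-\alpha\}$, so type-$x$ use is unchanged. As $\varepsilon\to0$, $m_x\to1$, and
$$A(\mu_x)=\tfrac12+\mathbb E\big[(R_x-\tfrac12)\mathbf 1\{R_x\ge m_x\}\big]\to\tfrac12<A(F_y).$$
For $\varepsilon$ below a bound that does not depend on $\ell$, the pair $(\mu_x,F_y)$ is exempt and attains the upper bound.

Now take any pair that is not exempt. At $\alpha=m_y$, we have $\Delta(m_y,\mu_y)\le v(m_y,\mu_y)\le\varepsilon$. If the second inequality is an equality, $\mu_y$ has positive mass on $p<1-m_y$. At those scores, $T_2$ is strictly preferred without liability, and liability strictly raises its cost. The first inequality is then strict. In either case $\Delta(m_y,\mu_y)<\varepsilon$. By continuity, the firm loses an interval of priors just below $m_y$, so the pair is not optimal. Finally, $A(\mu_y)\le A(F_y)$ by (1). *Q.E.D.*

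**Proof of Proposition 7.** With plan $T_1$, a consulting physician's expected loss is
$$2\,\mathbb E_\mu\min\{\alpha p\,(b+\ell),\ (1-\alpha)(1-p)\,b\},$$
and the loss with plan $T_2$ is analogous. Each integrand is concave in $p$. By (1), full disclosure minimizes her loss for each plan and each $\alpha$, so it maximizes use.

If $\alpha\ge1/2$, recording $T_1$ and consulting the fully disclosed model gains
$$2\,\mathbb E\big((1-\alpha)(1-P)\,b-\alpha P\,(b+\ell)\big)^+,$$
which is positive for $\alpha<1$ by Assumption 1. The case $\alpha\le1/2$ is symmetric. Hence $M_\varepsilon(F)\to0$.

Under either plan, she chooses the worse treatment only if the ratio of $\alpha p$ to $(1-\alpha)(1-p)$ lies between $b/(b+\ell)$ and $(b+\ell)/b$. In that event,
$$|\alpha+p-1|\le\frac\ell b\min\{\alpha p,(1-\alpha)(1-p)\}\le\frac{\ell}{4b}.$$
For each $p$, the event confines $\log(\alpha/(1-\alpha))$ to an interval of length at most $2\ell/b$. It therefore confines $\alpha$ to an interval of length at most $\ell/(2b)$. Thus
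$$\mathbb E\,d(\alpha,F)\le2b\cdot\frac{\ell}{4b}\cdot\frac{\ell}{2b}\max g=\frac{\ell^2}{4b}\max g .$$
Together with $M_\varepsilon(F)\to0$, this gives the stated bound. *Q.E.D.*
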